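\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\sign}{sign}

\title{A Sharp Query Lower Bound for Random Parity Games\\ of Degree Two with Many Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
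We ask how much of a random parity game on $n$ nodes must be read in order to predict the winner of one node. We use the model of Combes and Touati, with priorities that have a fair parity bit and few ties, for instance uniform on $\{1,\dots,2n\}$. For out-degree $d=2$ we prove that every algorithm making $o(n)$ queries errs with probability at least $\theta-o(1)$, where $\theta=2\sqrt{2\pi}/\Gamma(1/4)^2=0.3813\ldots$. This holds even if the graph and all priorities are given for free. The bound is sharp: any error above $\theta$ is achieved with a bounded number of queries, and any fixed positive error is achieved in time $O(n)$, by an algorithm that never reads the priorities. In the same model, no other fixed degree requires linearly many queries.
\end{abstract}

\section{Introduction and Contribution}

\subsection{Parity Games}

A parity game consists of a directed graph $\calG$ on a set $\calV$ of $n$ nodes, together with an owner $a(u)\in\{-1,+1\}$ and a positive integer priority $p(u)$ for each node $u$. A token travels along the edges forever, and each move is chosen by the owner of the current node. Player $+1$ (``odd'') wins if the largest priority seen infinitely often is odd. Otherwise player $-1$ (``even'') wins. From each starting node $u$, one of the players has a memoryless winning strategy~\cite{Zielonka}. We call that player $b(u)$.

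\subsection{Random Games and the Case $d=2$}

Combes and Touati~\cite{CT} studied games in which the graph is random with out-degree $d$, and owners and priorities are drawn independently. For $d$ above a constant, their polynomial time algorithm {\tt SWCP} finds the winner of a given node $v$ with high probability. When $d\to\infty$ they show that it suffices to look at one node, since $b(v)=a(v)$ with high probability. Their experiments suggest that {\tt SWCP} works from $d=3$ on. They conjectured that $d=2$ admits no polynomial time algorithm.

\subsection{Running Time vs Queries}

Recent preprints solve all parity games in polynomial time (see Section~\ref{sec:related}), which rules out the conjecture as stated. This leaves open whether $d=2$ is intrinsically harder than the other degrees, or only harder for {\tt SWCP}.

We answer this by counting queries. A \emph{query} to a node returns its owner, its priority and its successors. In these terms, \cite{CT} shows that one query suffices when $d\to\infty$. We determine how far this can be extended to fixed degrees.

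\subsection{Our Contribution}

The following statements concern the model of~\cite{CT}, with priorities that have a fair parity bit and few ties (Assumptions~\ref{ass:graph} and~\ref{ass:prio}).

(i) For $d=2$, every adaptive randomized algorithm with $o(n)$ queries mispredicts $b(v)$ with probability at least $\theta-o(1)$, where $\theta=0.3813\ldots$. The algorithm may know the whole graph and all priorities, and its computation is unrestricted.

(ii) The constant $\theta$ is optimal. A rule that reads a bounded neighbourhood of $v$ comes arbitrarily close to it.

(iii) The order $n$ is optimal, also as a bound on time. For $d=2$, any fixed positive error is achieved in time $O(n)$ without reading any priority. In particular, redrawing all the priorities leaves $b(v)$ unchanged with high probability.

(iv) Degree two is the only exception. For every fixed $d\ge3$, any fixed positive error is achieved with a bounded number of queries. For $d=1$, $O(\sqrt n)$ queries suffice on average.

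\section{Related Work}\label{sec:related}

\subsection{Worst Case Complexity of Parity Games}

The first quasi-polynomial algorithm is due to~\cite{Calude}. Polynomial algorithms were announced in 2026: \cite{Comin}, building on work of OpenAI and of Hajiaghayi and Mittal, gives a bound of $O(n^{41})$ operations. We do not use these results. We do use the classical reduction from parity games to discounted games~\cite{Jurdzinski}.

\subsection{Random Games}

The closest work is~\cite{CT}. Its evidence for the hardness of $d=2$ is that a given node is unlikely to lie on a winning cycle owned by one player. We know of no earlier query lower bound for this model. \cite{ABG,LS} give algorithms for games with random payoffs. \cite{Bahmani} draws the owners at random on a fixed graph and shows that computing the exact winning probability is \#P-complete.

We will use that, for $d=2$, optimal play has the law of random play. Similar facts are known for random-turn games~\cite{PSSW}. They also underlie the bijectivity of outmaps of unique sink orientations~\cite{SW} and the sign-invariant analysis of pivoting~\cite{Todd}.

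\subsection{Random Trees, Decision Trees and Brownian Motion}

Near a node, a random game is an AND/OR tree with random gates. The binary case was studied in~\cite{PW}. \cite{MS} studies when the value of a random minimax tree is determined by its top levels. The tree computations of Fact~\ref{fact:tree} belong to this line of work. The orthogonality argument in Proposition~\ref{prop:query} is that of Schramm and Steif~\cite{SS}.

The law Beta$(1/4,1/4)$ was obtained in~\cite{MRZ}, by a propagator computation, for the location of the maximum of an integrated Brownian bridge. We show that this location describes the winning region of the game. Our argument recovers their formula and does not depend on it.

\section{Main Result}

\subsection{Assumptions and Notation}

The degree $d$ and a node $v\in\calV$ are fixed, and $n\to\infty$. We write w.h.p.\ for ``with probability tending to $1$''. The successors of $u$ are $s_1(u),\dots,s_d(u)$. Let $\calT_h(u)$ be the set of nodes reached from $u$ in at most $h$ steps. We say that $\calT_h(u)$ \emph{is a tree} if the walks of length at most $h$ from $u$ have distinct endpoints.

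\begin{assumption}\label{ass:graph}
The graph is uniform among directed graphs of out-degree $d$, with loops either allowed or forbidden. The owners are i.i.d.\ uniform. The priorities are i.i.d.\ with a law $\calP$ that may depend on $n$. Graph, owners and priorities are independent.
\end{assumption}

\begin{assumption}\label{ass:prio}
Priorities have the form $p=2K-\xi$, where $K$ is a positive integer and $\xi\in\{0,1\}$ is a fair bit independent of $K$. Whenever $m=\Theta(\sqrt n)$, the maximum of $m$ independent copies of $K$ is w.h.p.\ attained only once.
\end{assumption}

Such a law is balanced in the sense of~\cite{CT}. One example is the uniform law on $\{1,\dots,2c\}$ with $c/\sqrt n\to\infty$. An example that does not depend on $n$ is given by $\PP(K\ge k)=1/k$.

\subsection{Main Theorem}

An \emph{owner-query algorithm} is given $\calG$ and $p$. It reads owners one at a time, adaptively and possibly at random, and outputs a guess $\hat b\in\{-1,+1\}$ for $b(v)$. It can simulate any algorithm that makes ordinary queries. Define
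\[
\theta=\frac{2\sqrt{2\pi}}{\Gamma(1/4)^2}=0.3813\ldots,
\]
the reciprocal of the lemniscate constant.

\begin{theorem}\label{th:main}
Let $d=2$, and let Assumptions~\ref{ass:graph} and~\ref{ass:prio} hold.
\begin{enumerate}
\item[(i)] Every owner-query algorithm that reads $o(n)$ owners in expectation satisfies
\[
\liminf_{n\to\infty}\PP\big(\hat b\ne b(v)\big)\ge\theta .
\]
\item[(ii)] The algorithm ${\tt LOCAL}_h$ defined below makes fewer than $2^{h+1}$ ordinary queries and satisfies
\[
\limsup_{n\to\infty}\PP\big(\hat b\ne b(v)\big)\le\theta+O(1/h).
\]
\end{enumerate}
\end{theorem}

Applying (i) along subsequences shows that error $\varepsilon$ requires $\Omega(n)$ queries for every $\varepsilon<\theta$. By (ii), it requires $O(1)$ queries for every $\varepsilon>\theta$.

The reason is as follows. Sort the nodes from best to worst for player $+1$. She wins from $v$ exactly when the relative rank of $v$ is at most the fraction of nodes that she wins. We show that the rank can be estimated from a bounded neighbourhood of $v$. The fraction stays random in the limit, and $o(n)$ queries reveal nothing about it.

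\subsection{The {\tt LOCAL} and {\tt AREA} Algorithms}

Define polynomials on $[0,1]$ by $f^0_u(x)=x$ and
\[
f_u^{h+1}=
\begin{cases}
1-\prod_{j=1}^d\big(1-f^h_{s_j(u)}\big)&\text{if }a(u)=+1,\\[2pt]
\prod_{j=1}^d f^h_{s_j(u)}&\text{if }a(u)=-1.
\end{cases}
\]
Thus $f_u^{h+1}(x)$ is the probability that player $+1$ wins the game tree of depth $h+1$ at $u$, when each leaf is awarded to her independently with probability $x$. It can be computed by querying $\calT_h(u)$.

\begin{definition}
${\tt LOCAL}_h$ outputs $+1$ if and only if $f_v^{h+1}(1/2)\ge1/2$.
\end{definition}

For $h=0$ and $d\ge2$ this is the rule ``the owner wins'' of~\cite{CT}. For $d=2$ we also define
\[
U_u^h=\int_0^1\big(1-f_u^{h+1}(x)\big)dx,\qquad
g_u=(f_u^{h+1}-f_u^h)\,\one\{\calT_h(u)\text{ is a tree}\},\qquad
D_h=\frac1{\sqrt n}\sum_{u\in\calV}g_u .
\]

\begin{definition}
${\tt AREA}_h$ finds a maximizer $\hat X$ of $x\mapsto\int_0^xD_h$ over $\{0,1/h,\dots,1\}$. At each node $u$ it outputs $+1$ if and only if $U_u^h\le\hat X$.
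\end{definition}

For fixed $h$, the $g_u$ have bounded degree and bounded integer coefficients, so ${\tt AREA}_h$ runs in time $O(n)$. Neither algorithm uses the priorities.

\subsection{Additional Results}

The next three statements are proved in the appendix.

\begin{theorem}\label{th:area}
Let $d=2$, and let Assumptions~\ref{ass:graph} and~\ref{ass:prio} hold. For every $\varepsilon>0$ there is $h$ such that, for all large $n$, ${\tt AREA}_h$ errs at $v$ with probability at most $\varepsilon$. Consequently, redrawing all priorities independently leaves $b(v)$ unchanged w.h.p.
\end{theorem}

\begin{theorem}\label{th:other}
Let Assumptions~\ref{ass:graph} and~\ref{ass:prio} hold. For each $d\ge3$ there is a constant $C_d$ such that ${\tt LOCAL}_h$ satisfies $\limsup_n\PP(\hat b\ne b(v))\le C_d(3/4)^h$. For $d=1$, $b(v)$ can be computed with $O(\sqrt n)$ queries in expectation.
\end{theorem}

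Some condition on ties is necessary in Theorem~\ref{th:main}, and $\sqrt n$ is the correct scale.

\begin{proposition}\label{prop:few}
Let $d=2$, and let Assumption~\ref{ass:graph} hold with $\calP$ uniform on $\{1,\dots,2c\}$ and $c=o(\sqrt n)$. Then $b(v)=-1$ w.h.p.
\end{proposition}

\section{Analysis}

This section proves Theorem~\ref{th:main}. Subsection~\ref{sub:prelim} ranks the nodes by means of a discounted game. Subsection~\ref{sub:ranks} shows that the ranks of the successors are exactly independent, so that their empirical process tends to a Brownian bridge. Subsection~\ref{sub:area} shows that this process asymptotically determines the size of the winning region. Subsection~\ref{sub:local} approximates it by $D_h$, a polynomial of bounded degree in the owners. Subsection~\ref{sub:query} deduces that few queries reveal nothing about it, and Subsection~\ref{sub:together} concludes.

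\subsection{Preliminary Results}\label{sub:prelim}

{\bf Independent Successors.} From now on the $s_j(u)$ are i.i.d.\ uniform on $\calV$. Assumption~\ref{ass:graph} is recovered by conditioning on the event $\Omega_n$ that there are no parallel edges, and no loops if those are forbidden. The probability $\PP(\Omega_n)=(1-O(1/n))^n$ is bounded away from $0$.

Let $m(u)$ be the number of nodes $u'$ with $u\in\calT_h(u')$. For fixed $h$,
\begin{equation}\label{eq:m}
\EE\, m(u)^4=O(1).
\end{equation}
Indeed, any four such nodes lie in a tree with at most $4h$ edges directed towards $u$. A given shape with $e$ edges has at most $n^e(d/n)^e$ copies in expectation. The largest in-degree $\Delta$ is at most $\log n$ w.h.p., and $\EE\Delta^k=O(\log^kn)$ for fixed $k$, by binomial tail bounds.

\medskip\noindent{\bf Known Results.} We use Donsker's theorem for the empirical process, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, the Efron--Stein inequality, and the following.

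\begin{fact}\label{fact:known}
\begin{enumerate}
\item[(a)] \cite{Harris} In a uniform random map $\calV\to\calV$, the length of the cycle reached from $v$, divided by $\sqrt n$, converges in law to a variable in $(0,\infty)$.
\item[(b)] \cite{Aldous} The relative sizes of the components of this map converge to the Poisson--Dirichlet law with parameter $1/2$. Hence the number $C_k$ of components met by $k$ independent uniform nodes satisfies $\EE z^{C_k}\to\prod_{j=0}^{k-1}\frac{j+z/2}{j+1/2}$.
\item[(c)] \cite[Lemma 2.6]{KP} A continuous Gaussian process on $[0,1]$ whose increments have positive variance has almost surely a unique maximizer.
\item[(d)] \cite[Theorem 2]{Janson} Consider a sum of $n$ uniformly bounded variables with a dependency graph of maximal degree $n^{o(1)}$. If its variance is at least $n^{0.9}$, the standardized sum is asymptotically normal.
\end{enumerate}
\end{fact}

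\noindent{\bf An Auxiliary Game.} Enumerate the nodes as $v_1,\dots,v_n$. Put $\epsilon_i=+1$ if $p(v_i)$ is odd and $\epsilon_i=-1$ otherwise. In the auxiliary game a play is won by player $\epsilon_i$, where $i$ is the least index such that $v_i$ is visited infinitely often. This is again a parity game. We call its winner $b^*$.

Unless stated otherwise we enumerate by decreasing $K$, breaking ties uniformly at random. Then the $\epsilon_i$ are i.i.d.\ fair and independent of the enumeration, and the whole model is invariant under relabelling the nodes. If we enumerate by decreasing $p$ instead, then $b^*=b$, but the signs need not be independent.

\medskip\noindent{\bf Discounted Values.} Let $M=4n^2$ and $w(v_i)=\epsilon_iM^{-i}$. For a map $\sigma:\calV\to\calV$ and $\gamma\in(0,1)$, put $V_\sigma(u)=\sum_{t\ge0}\gamma^tw(\sigma^t(u))$.

\begin{fact}\label{fact:disc}
There is $\gamma=\gamma(n)$ such that, for all enumerations, signs and maps $\sigma$:
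\begin{enumerate}
\item[(a)] if $u\neq u'$, then $|V_\sigma(u)-V_\sigma(u')|\notin\{0,M^{-1},\dots,M^{-n}\}$;
\item[(b)] $|V_\sigma(u)|>1$, and the sign of $V_\sigma(u)$ is the winner of the play $u,\sigma(u),\dots$ in the auxiliary game;
\item[(c)] if $|V_\sigma(u)-V_\sigma(u')|\le M^{-i}$, then the orbits of $u$ and $u'$ either both avoid $H_i=\{v_1,\dots,v_{i-1}\}$ or enter it at the same node.
\end{enumerate}
\end{fact}

\begin{proof}
There are finitely many cases. We take $\gamma$ transcendental and close enough to $1$ for all of them. The difference in (a) is a rational function of $\gamma$ with rational coefficients. At $\gamma=0$ it equals $w(u)-w(u')$, which is neither $0$ nor of the form $\pm M^{-i}$. This gives (a).

Suppose that each $c_j$ is zero or has modulus in $[1/n,n]$, and that $j_0$ is the first index with $c_{j_0}\ne0$. Since $1/n-n/(M-1)>1/M$,
\begin{equation}\label{eq:lex}
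\textstyle\sum_jc_jw(v_j)\text{ has the sign of }c_{j_0}\epsilon_{j_0}\text{ and modulus larger than }M^{-j_0-1}.
\end{equation}
As $\gamma\to1$, $(1-\gamma)V_\sigma(u)$ tends to the mean weight of the cycle reached from $u$. So \eqref{eq:lex} gives (b). It also shows that $|V_\sigma(u)-V_\sigma(u')|\to\infty$ if $u$ and $u'$ reach different cycles.

Suppose they reach the same cycle $C$, and consider the coefficient of $w(z)$ in $V_\sigma(u)-V_\sigma(u')$. For $z\notin C$ it tends to the difference of the indicators that the two orbits contain $z$. For $z\in C$ it tends to $(t'-t)/|C|$, where $t$ and $t'$ are the times at which the orbits first reach $z$. By \eqref{eq:lex}, the hypothesis of (c) forces these limits to vanish for all $z\in H_i$. The orbits then contain the same nodes of $H_i\setminus C$, which they visit in the same order and before $C$. They also reach each node of $H_i\cap C$ at the same time. This gives (c).
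\end{proof}

Let $V$ be the unique solution of the contracting system
\begin{equation}\label{eq:bellman}
V(u)=w(u)+\gamma\opt_{1\le j\le d}V(s_j(u)),
\end{equation}
where $\opt$ is $\max$ if $a(u)=+1$ and $\min$ otherwise. Let $\sigma(u)$ be a successor attaining the optimum. Then $V=V_\sigma$, so the values are distinct and $\sigma$ is unique.

If player $+1$ follows $\sigma$ against any memoryless strategy, the resulting map $\sigma'$ satisfies $V_{\sigma'}\ge V$. The symmetric statement holds for player $-1$. By Fact~\ref{fact:disc}(b) and memoryless determinacy, $b^*=\sign V$.

Write $y_1>\dots>y_n$ for the sorted values. Define the rank $R(u)$ by $V(u)=y_{R(u)}$, and put
\[
\rho(u)=R(\sigma(u)),\qquad N=\#\{u:V(u)>0\},\qquad X_n=N/n,\qquad r_n=R(v)/n .
\]
Then $b^*(v)=+1$ if and only if $r_n\le X_n$. Note also that $V(u)$ and $V(\sigma(u))$ have the same sign.

\subsection{Ranks and Random Maps}\label{sub:ranks}

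\begin{proposition}\label{prop:rank}
Let $d\ge1$. Fix any enumeration, signs and owners, a set $\calA\subseteq\calV$, and the successors of the nodes of $\calA$. Then the ranks $R(s_j(u))$, for $u\notin\calA$ and $j\le d$, are i.i.d.\ uniform on $\{1,\dots,n\}$.
\end{proposition}

\begin{proof}
The map from the free successors to their ranks goes between two sets of the same size, so it suffices to show that it is injective. Suppose the ranks $k_j(u)=R(s_j(u))$ are given for $u\notin\calA$. For these $u$, replace $V(s_j(u))$ in \eqref{eq:bellman} by the $k_j(u)$-th largest entry of $V$. Order statistics are $1$-Lipschitz for the supremum norm, so the new system is still contracting. It therefore determines $V$, hence $R$, hence $s_j(u)=R^{-1}(k_j(u))$.
\end{proof}

The proposition also applies to $\calA=\calT_h(v)$, since the event that this set takes a given value depends only on the successors of its members.

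\emph{For the rest of the section, $d=2$.} The rank $\rho(u)$ is the minimum or the maximum of two independent uniform ranks, according to the fair coin $a(u)$. It is therefore uniform, and we obtain:
\begin{equation}\label{eq:iid}
\begin{gathered}
\text{given $p$, the enumeration, and the owners and successors of the nodes of $\calA$,}\\
\text{the ranks $\rho(u)$, $u\notin\calA$, are i.i.d.\ uniform on $\{1,\dots,n\}$.}
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:map}
For either enumeration, $\sigma$ is a uniform random map, independent of $p$ and of the enumeration. Under Assumption~\ref{ass:prio}, $b(v)=b^*(v)$ w.h.p., and $X_n$ converges in law to {\rm Beta}$(1/4,1/4)$.
\end{proposition}

\begin{proof}
For fixed weights, $\sigma\mapsto\rho$ is a bijection, by the proof of Proposition~\ref{prop:rank} with $d=1$ and $\calA=\emptyset$. So the first claim follows from \eqref{eq:iid}.

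A play won by $+1$ in the original game is also won by $+1$ in the auxiliary game, so $b\le b^*$. By symmetry $\PP(b^*(v)=1)=1/2$. Now apply the first claim to the enumeration by $p$. It shows that $b(v)$ has the law of the parity of the largest priority on the cycle reached from $v$ by an independent uniform map. Fact~\ref{fact:known}(a) and Assumption~\ref{ass:prio} give $\PP(b(v)=1)\to1/2$. Hence $b(v)=b^*(v)$ w.h.p.

Return to the enumeration by $K$. Given $\sigma$, the winner $b^*$ is constant on each component, and its values on different components are independent fair signs. Thus $\EE X_n^k=\EE2^{-C_k}\to\prod_{j<k}\frac{j+1/4}{j+1/2}$. These are the moments of Beta$(1/4,1/4)$.
\end{proof}

\begin{proposition}\label{prop:near}
Let $Z_i=\#\{u:|V(u)-V(\sigma(v_i))|\le M^{-i}\}$. Then $\EE Z_i\le3n^2/(i-1)^2$ for $i\ge2$.
\end{proposition}

\begin{proof}
Let $m=i-1=|H_i|$, and let $u$ be an independent uniform node. We have $v_i\notin H_i$. By Fact~\ref{fact:disc}(c), $u$ is counted only if the orbit of $v_i$ avoids $H_i$, or the orbits of $u$ and $v_i$ enter $H_i$ at the same node.

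Until its first repetition, the orbit of $v_i$ is generated by independent uniform draws. It avoids $H_i$ with probability at most $\sum_{t\ge1}(1-m/n)^{t-1}t/n=n/m^2$. Otherwise, let $\Pi$ be the orbit up to and including its first node in $H_i$. On this event $|\Pi|$ is bounded by one plus a geometric variable of mean $n/m$.

Given $\Pi$, the node $u$ and its iterates are uniform draws until they repeat or enter $\Pi\cup H_i$. The first draw in $\Pi\cup H_i$ lies in $\Pi$ with probability at most $|\Pi|/m$. So $u$ is counted with probability at most $n/m^2+(1+n/m)/m\le3n/m^2$.
\end{proof}

\subsection{An Equal Area Rule}\label{sub:area}

Define
\[
S(k)=\#\{u:\rho(u)\le k\}-k,\qquad B_n(x)=\frac{S(\lceil nx\rceil)}{\sqrt n},\qquad I_n(x)=\int_0^xB_n .
\]
By \eqref{eq:iid} and Donsker's theorem, $I_n$ converges in law in $C[0,1]$ to the integral $\Lambda$ of a Brownian bridge. The map $\sigma$ preserves the sign of $V$, so $X_n$ is a zero of $B_n$. The next proposition says which zero it is. It is an analogue of Maxwell's equal area rule.

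\begin{proposition}\label{prop:area}
We have
\[
\EE\big[\max I_n-I_n(X_n)\big]=O(n^{-1/10})\qquad\text{and}\qquad \EE\sum_u|R(u)-\rho(u)|=O(n^{8/5}).
\]
\end{proposition}

\begin{proof}
{\bf Removing the discount.} We have $V(u)=w(u)+\gamma y_{\rho(u)}$, and $V(u)$ has the sign of $y_{\rho(u)}$. Therefore
\begin{align}
k\le N:&\qquad R(u)\le k\ \Longrightarrow\ y_{\rho(u)}+w(u)\ge y_k,\label{eq:imp1}\\
k>N:&\qquad y_{\rho(u)}+w(u)\ge y_k\ \Longrightarrow\ R(u)\le k.\label{eq:imp2}
\end{align}
In \eqref{eq:imp1} we used $y_{\rho(u)}>0$. In \eqref{eq:imp2}, either $y_{\rho(u)}<0$ and $V(u)\ge y_{\rho(u)}+w(u)$, or $V(u)>0>y_k$. Put
\[
\phi_{k,i}(l,\epsilon)=\one\{y_l\ge y_k\}-\one\{y_l+\epsilon M^{-i}\ge y_k\},\qquad
J(k)=\sum_{i=1}^n\phi_{k,i}(\rho(v_i),\epsilon_i).
\]
Exactly $k$ nodes have $R(u)\le k$, so
\begin{equation}\label{eq:SJ}
S(k)\ge J(k)\ \text{ for }k\le N,\qquad S(k)\le J(k)\ \text{ for }k>N.
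\end{equation}

\noindent{\bf Averaging.} Let $\beta=\lceil n^{1/5}\rceil$, $L=\beta^3$, and
\[
\bar J(k)=\frac1{2n}\sum_{i\le L}\sum_{l=1}^n\sum_{\epsilon=\pm1}\phi_{k,i}(l,\epsilon).
\]
Let $\tau(k)$ be the number of nonzero terms of $J(k)$ with $i>L$. A nonzero term requires $|y_k-y_{\rho(v_i)}|\le M^{-i}$. So Proposition~\ref{prop:near} gives
\begin{equation}\label{eq:tail}
\EE\sum_k\tau(k)\le\sum_{i>L}\EE Z_i=O(n^2/L)=O(n^{7/5}).
\end{equation}

The pairs $(\rho(v_i),\epsilon_i)$ are i.i.d.\ uniform. The values $y_l$ depend on them, so for $i\le L$ we need a bound that is uniform in $y$. Cut $\{1,\dots,L\}$ into intervals $P_1,\dots,P_\beta$ of length $\beta^2$, and set
\[
e_s=\max_{0\le t\le n,\ \epsilon=\pm1}\Big|\#\{i\in P_s:\epsilon_i=\epsilon,\ \rho(v_i)\le t\}-\frac{\beta^2t}{2n}\Big| ,
\]
where $t$ is an integer. The DKW inequality gives $\EE e_s=O(\beta)$. Let $t_1,\dots,t_L$ be any monotone sequence in $\{0,\dots,n\}$. Comparing $t_i$ with its extreme values on each interval yields
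\[
\Big|\sum_{i\le L}\Big(\one\{\epsilon_i=\epsilon,\ \rho(v_i)\le t_i\}-\frac{t_i}{2n}\Big)\Big|\le\sum_se_s+\frac{\beta^2}2 .
\]
For fixed $k$ and $\epsilon$, each of the two indicators in $\phi_{k,i}(l,\epsilon)$ has the form $\one\{l\le t_i\}$ with $t_i$ monotone in $i$. Hence $|J(k)-\bar J(k)|\le\tau(k)+4\sum_se_s+2\beta^2$, and
\begin{equation}\label{eq:avg}
\EE\sum_k|J(k)-\bar J(k)|=O(n^{7/5}).
\end{equation}

\noindent{\bf Antisymmetry.} We have $\sum_\epsilon\phi_{k,i}(k,\epsilon)=1$. For $l\ne k$, Fact~\ref{fact:disc}(a) gives
\[
\sum_{\epsilon}\phi_{k,i}(l,\epsilon)=\sign(k-l)\,\one\{|y_k-y_l|<M^{-i}\}.
\]
This is antisymmetric in $(k,l)$. By Fact~\ref{fact:disc}(b), it vanishes when exactly one of $k$ and $l$ is at most $N$.

Sum $\bar J(k)$ over an interval of ranks. The terms with $l\ne k$ in the same interval cancel. For an interval $(m,N]$, the remaining nonzero terms have $l\le m$ or $l=k$, and they are positive. For an interval $(N,m]$, they have $l=k$, or else $l>m$, in which case they are negative. Thus
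\[
\sum_{m<k\le N}\bar J(k)\ge0,\qquad\sum_{N<k\le m}\bar J(k)\le L/2 .
\]
With \eqref{eq:SJ}, this shows for every $m$ that
\[
\sum_{k\le m}S(k)-\sum_{k\le N}S(k)\le L/2+\sum_k|J(k)-\bar J(k)| .
\]
The left side is $n^{3/2}(I_n(m/n)-I_n(X_n))$, and $I_n$ is linear between multiples of $1/n$. So \eqref{eq:avg} proves the first claim.

\noindent{\bf Displacement of ranks.} Let
\[
n_k^-=\#\{u:R(u)\le k<\rho(u)\},\qquad n_k^+=\#\{u:\rho(u)\le k<R(u)\}.
\]
Then $S(k)=n_k^+-n_k^-$ and $\sum_u|R(u)-\rho(u)|=\sum_k(n_k^++n_k^-)$. For $k\le N$, every node counted by $n_k^-$ gives a nonzero term of $J(k)$, by \eqref{eq:imp1}. For $k>N$ the same holds for $n_k^+$, by \eqref{eq:imp2}. Hence $n_k^++n_k^-\le|S(k)|+2L+2\tau(k)$. The second claim follows from $\EE|S(k)|\le\sqrt n$ and \eqref{eq:tail}.
\end{proof}

\subsection{Local Approximation of the Bridge}\label{sub:local}

Fix $x\in[0,1]$, and omit it from the notation where possible. Consider the infinite binary tree with i.i.d.\ fair owners. Let $f^j$ be the polynomial at its root, and $q_j=\EE f^j(1-f^j)$.

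\begin{fact}\label{fact:tree}
On this tree:
\begin{enumerate}
\item[(a)] $f^{j+1}-f^j$ has mean zero given all owners except those at depth $j$;
\item[(b)] $\EE(f^{j+1}-f^j)^2=q_j-q_{j+1}$ and $q_j\le1/(j+4)$;
\item[(c)] if $u$ has depth $j\le h$, the mean of $f^{h+1}-f^h$ given the owners in the subtree of $u$ is $2^{-j}(f_u^{h+1-j}-f_u^{h-j})$.
\end{enumerate}
\end{fact}

\begin{proof}
The average of $1-(1-\alpha)(1-\alpha')$ and $\alpha\alpha'$ is $(\alpha+\alpha')/2$. So $\EE f^j=x$ for all $j$, and (c) follows by averaging along the path to $u$. Next, $f^{j+1}$ is a multilinear function of the independent variables $f^1_u$ with $u$ at depth $j$. Replacing each of them by its mean $x$ gives $f^j$. This proves (a) and the identity in (b). Finally, $\EE(f^j)^2=x-q_j$ and $\EE(1-f^j)^2=1-x-q_j$, so
\[
q_{j+1}=\tfrac12\big[x^2-(x-q_j)^2\big]+\tfrac12\big[(1-x)^2-(1-x-q_j)^2\big]=q_j-q_j^2 .
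\]
As $q_0=x(1-x)\le1/4$, the bound follows by induction.
\end{proof}

Fix $h$. The set $\calT_h(v)$ is a tree w.h.p. Let $\calF_h$ be generated by the owners of its nodes and the successors of its nodes at depth less than $h$.

\begin{proposition}\label{prop:localrank}
Let $u$ be reached from $v$ by a fixed sequence of $j\le h$ successor indices. Then both $\PP(\rho(u)\le\lceil nx\rceil\mid\calF_h)$ and $\PP(R(u)\le nx\mid\calF_h)$ differ from $f_u^{h+1-j}(x)$ by $o(1)$ in $L^1$. Moreover
\begin{equation}\label{eq:U}
\limsup_{n\to\infty}\EE|r_n-U_v^h|\le\frac2{h+5}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\calT_h(v)$ is a tree. Set $\tilde\rho=\rho$ at depth $h$. Propagate $\tilde\rho$ upwards, taking minima at nodes of player $+1$ and maxima at nodes of player $-1$. By Proposition~\ref{prop:rank}, given $\calF_h$, the successors of the nodes at depth $h$ have i.i.d.\ uniform ranks. Hence $\PP(\tilde\rho(u)\le k\mid\calF_h)=f_u^{h+1-j}(k/n)$.

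Call a node $z$ bad if $|R(z)-\rho(z)|>n^{4/5}$. By Proposition~\ref{prop:area}, there are $O(n^{4/5})$ bad nodes in expectation. By invariance under relabelling, $\calT_h(v)$ contains one with probability at most $\frac1n\EE\sum_{z\text{ bad}}m(z)$. This tends to $0$ by \eqref{eq:m} and Cauchy--Schwarz. If $\calT_h(v)$ has no bad node, induction on the depth shows that $\rho(u)$ and $R(u)$ are within $(h+1)n^{4/5}$ of $\tilde\rho(u)$. This proves the first claim.

It follows that $\EE[r_n\mid\calF_h]-U_v^h\to0$ in $L^1$. A variable with distribution function $F$ is at mean distance $2\int F(1-F)$ from an independent copy, and at no greater mean distance from its expectation. So the left side of \eqref{eq:U} is at most $2\int_0^1q_{h+1}\,dx$.
\end{proof}

\begin{proposition}\label{prop:bridge}
For fixed $h$ and $x$, $\EE(B_n(x)-D_h(x))^2\to q_{h+1}$. Moreover
\begin{equation}\label{eq:BD}
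\limsup_{n\to\infty}\EE\int_0^1|B_n-D_h|\le(h+5)^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $k=\lceil nx\rceil$. By \eqref{eq:iid}, $\EE B_n^2\to q_0$. We show that $\EE B_nD_h$ and $\EE D_h^2$ both tend to $q_0-q_{h+1}$.

\noindent{\bf The cross term.} By invariance under relabelling,
\[
\EE B_nD_h=\EE\Big[g_v\sum_{u\in\calV}\big(\one\{\rho(u)\le k\}-k/n\big)\Big].
\]
Apply \eqref{eq:iid} with $\calA=\calT_h(v)$. The nodes outside $\calT_h(v)$ contribute exactly zero, so only boundedly many terms remain. By Proposition~\ref{prop:localrank} and Fact~\ref{fact:tree}, each of the $2^j$ nodes $u$ at depth $j$ contributes
\[
\EE\big[g_v\,(f_u^{h+1-j}-x)\big]+o(1)=2^{-j}(q_{h-j}-q_{h-j+1})+o(1).
\]
The total over $0\le j\le h$ tends to $q_0-q_{h+1}$.

\noindent{\bf The square.} For $v'\ne v$ we have $\EE D_h^2=\EE g_v^2+(n-1)\EE g_vg_{v'}$, and $\EE g_v^2\to q_h-q_{h+1}$. Given $\calG$, the product $g_vg_{v'}$ has mean zero unless $\calT_h(v)$ and $\calT_h(v')$ are trees that intersect.

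Reveal one at a time the boundedly many successors that determine $\calT_h(v)$ and then $\calT_h(v')$. Call a draw a collision if it equals $v$, $v'$ or an earlier draw. Two or more collisions have probability $O(n^{-2})$ and can be ignored. If the trees intersect and there is just one collision, their union is a tree as an undirected graph. Their intersection is then a subtree with a root $u$. Let $j$ and $j'$ be the depths of $u$ below $v$ and $v'$.

If $j<j'$, no node at depth $h$ below $v$ belongs to $\calT_h(v')$. The conditional mean of $g_vg_{v'}$ is then zero by Fact~\ref{fact:tree}(a). The case $j>j'$ is symmetric. If $j=j'$, then $j\ge1$, the intersection is $\calT_{h-j}(u)$, and $g_v$ and $g_{v'}$ are independent given its owners. By Fact~\ref{fact:tree}(b,c), the conditional mean is $4^{-j}(q_{h-j}-q_{h-j+1})$. This case arises when one of the $2^j$ draws at depth $j$ below $v'$ hits one of the $2^j$ nodes at depth $j$ below $v$, so it has probability $(4^j+o(1))/n$. Summing over $j$ gives $\EE D_h^2\to q_0-q_{h+1}$.

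These computations also bound $\EE B_n^2$ and $\EE D_h^2$ uniformly in $x$ and $n$. So \eqref{eq:BD} follows by dominated convergence and Cauchy--Schwarz.
\end{proof}

\subsection{Few Queries Do Not See the Bridge}\label{sub:query}

Consider an owner-query algorithm, and let $Q$ be the set of nodes that it reads. Let $\calH$ be generated by $\calG$, $p$, its random choices and the answers it receives. Given $\calH$, the owners outside $Q$ are i.i.d.\ fair.

\begin{proposition}\label{prop:query}
If $\EE|Q|=o(n)$, then for every bounded measurable $\psi:[0,1]\to\mathbb R$,
\[
\EE\big[e^{\ii\int\psi B_n}\,\big|\,\calH\big]-\EE e^{\ii\int\psi B_n}\to0\quad\text{in }L^1 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:BD}, it suffices to prove this for each fixed $h$ with $\int\psi B_n$ replaced by
\[
Y=\int\psi D_h=\frac1{\sqrt n}\sum_u\zeta_u,\qquad\zeta_u=\int\psi g_u .
\]
Constants below depend on $h$ and $\psi$. Given $\calG$, each $\zeta_u$ is bounded, centred, and a function of the owners in $\calT_h(u)$.

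\noindent{\bf Resampling the queried owners.} Expand $Y=\sum_Ac_A\prod_{u\in A}a(u)$. The coefficients depend only on $\calG$, and they vanish unless $1\le|A|\le2^{h+1}$. Flipping $a(u)$ changes $Y$ by $O(m(u)/\sqrt n)$. So $\sum_{A\ni u}c_A^2=O(m(u)^2/n)$ by Parseval's identity. By \eqref{eq:m} and Cauchy--Schwarz,
\begin{equation}\label{eq:inf}
\EE\sum_{A\cap Q\ne\emptyset}c_A^2=O\Big(\frac1n\,\EE\sum_{u\in Q}m(u)^2\Big)=O\Big(\sqrt{\EE|Q|/n}\Big)\to0 .
\end{equation}

Let $Y_k$ be the sum of the terms with $|A|=k$. Let $Y_k^{\rm out}$ be the sum of those that also have $A\cap Q=\emptyset$. Given $\calH$, the difference $Y_k-Y_k^{\rm out}$ has degree less than $k$ in the unread owners, so it is orthogonal to $Y_k^{\rm out}$. Therefore
\[
\EE(Y_k-Y_k^{\rm out})^2=\EE Y_k^2-\EE(Y_k^{\rm out})^2=\EE\sum_{|A|=k,\ A\cap Q\ne\emptyset}c_A^2 .
\]

Let $a'$ be obtained from $a$ by redrawing the owners in $Q$. Then $a'$ is uniform and independent of $\calH$. Let $Y'$ and $Y_k'$ be the polynomials $Y$ and $Y_k$ evaluated at $a'$. The sum $Y_k^{\rm out}$ is unchanged, and by Parseval's identity $\EE(Y_k'-Y_k^{\rm out})^2$ has the same value as above. There are boundedly many $k$, so \eqref{eq:inf} gives $\EE(Y-Y')^2\to0$. Consequently, in $L^1$,
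\[
\EE[e^{\ii Y}\mid\calH]=\EE[e^{\ii Y'}\mid\calH]+o(1)=\EE[e^{\ii Y}\mid\calG]+o(1).
\]

\noindent{\bf Removing the graph.} It remains to show that $\EE[e^{\ii Y}\mid\calG]$ is asymptotically deterministic. Let
\[
\nu=\EE[Y^2\mid\calG]=\frac1n\sum_{u,u'}\EE[\zeta_u\zeta_{u'}\mid\calG].
\]
We have $\EE\nu=O(1)$. Changing the successors of a node $z$ affects a term only if $z\in\calT_h(u)\cup\calT_h(u')$ and these two sets meet, before or after the change. There are $O(\Delta^{2h})$ such terms. The Efron--Stein inequality gives ${\rm Var}\,\nu=O(\EE\Delta^{4h}/n)\to0$.

Given $\calG$, the $\zeta_u$ have a dependency graph of degree $O(\Delta^h)$, which is $n^{o(1)}$ w.h.p. It follows that $\EE[e^{\ii Y}\mid\calG]-e^{-\nu/2}\to0$ in probability. Indeed, Fact~\ref{fact:known}(d) applies when $\nu\ge n^{-0.1}$, and otherwise both terms are $1+o(1)$. So $\EE[e^{\ii Y}\mid\calG]-e^{-\EE\nu/2}\to0$ in $L^1$.
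\end{proof}

\subsection{Putting it Together}\label{sub:together}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:map} we may replace $b(v)$ by $b^*(v)$, also conditionally on $\Omega_n$. Take an algorithm with $\EE|Q|=o(n)$. The tuples $(\hat b,\one_{\Omega_n},r_n,X_n,I_n)$ are tight. So it suffices to consider subsequences along which they converge in law, say to $(\hat b,\omega,r,X,\Lambda)$.

By Proposition~\ref{prop:area} and Fact~\ref{fact:known}(c), $X$ is the unique maximizer of $\Lambda$. By Proposition~\ref{prop:map}, it has law Beta$(1/4,1/4)$. Let $F_X$ be its distribution function. Since $\Omega_n$ is invariant under relabelling, $r$ is uniform on $[0,1]$ given $\omega=1$.

We claim that $(\hat b,\omega,r)$ is independent of $\Lambda$, and hence of $X$. Let $\Phi$ be bounded and Lipschitz, and let $\psi$ be a linear combination of indicators of intervals $[0,x]$. Apply Proposition~\ref{prop:query} to the algorithm that also reads the owners in $\calT_h(v)$. It shows that the covariance of $\Phi(\hat b,\one_{\Omega_n},U_v^h)$ and $e^{\ii\int\psi B_n}$ tends to $0$. By \eqref{eq:U}, replacing $U_v^h$ by $r_n$ changes this covariance by $O(1/h)$ in the limit. Now $h$ is arbitrary, and $\int\psi B_n$ is an arbitrary linear combination of values of $I_n$. The claim follows.

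In particular $r\ne X$ almost surely. Since $b^*(v)=+1$ exactly when $r_n\le X_n$,
\begin{align*}
\PP\big(\hat b\ne b^*(v)\mid\Omega_n\big)&\to\EE\big[\one\{\hat b=1\}F_X(r)+\one\{\hat b=-1\}(1-F_X(r))\,\big|\,\omega=1\big]\\
&\ge\int_0^1\min(F_X,1-F_X).
\end{align*}
The law of $X$ is symmetric about $1/2$, so the last integral equals
\[
\EE\big|X-\tfrac12\big|=\frac{\Gamma(1/2)}{\Gamma(1/4)^2}\int_0^{1/2}\frac{(1-2x)\,dx}{(x(1-x))^{3/4}}
=\frac{\sqrt\pi}{\Gamma(1/4)^2}\cdot4\cdot4^{-1/4}=\theta .
\]
This proves (i).

The same computation shows that the guess ``$+1$ if and only if $r_n\le1/2$'' has limiting error exactly $\theta$ given $\Omega_n$. Let $f=f_v^{h+1}(1/2)$. By Proposition~\ref{prop:localrank}, ${\tt LOCAL}_h$ disagrees with this guess with probability
\[
\EE\min(f,1-f)+o(1)\le2q_{h+1}+o(1)\le\frac2{h+5}+o(1).
\]
Conditioning on $\Omega_n$ costs a bounded factor. This proves (ii).
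\end{proof}

\section{Conclusion}

Under Assumptions~\ref{ass:graph} and~\ref{ass:prio}, the degree singled out by Combes and Touati is the only fixed degree at which predicting the winner of a node takes linearly many queries. At that degree, the best error achievable with $o(n)$ queries tends to $\theta$, and a bounded number of queries already comes arbitrarily close. We leave open the optimal error with $\alpha n$ queries for fixed $\alpha>0$. We also leave open the boundary case of $\Theta(\sqrt n)$ equally likely priorities.

\section{Appendix}

We again use independent successors. Conditioning on $\Omega_n$ multiplies error probabilities and expected costs by a bounded factor.

\subsection{Proof of Theorem~\ref{th:area}}

The DKW inequality gives $\EE\sup|B_n|=O(1)$. Restricting $I_n$ to multiples of $1/h$ therefore lowers its maximum by $O(1/h)$ on average. With \eqref{eq:BD}, this gives
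\[
\limsup_{n\to\infty}\EE\big[\max I_n-I_n(\hat X)\big]=O(h^{-1/2}).
\]
Fix $\delta>0$. Let $\mathcal C_\eta$ be the closed set of functions in $C[0,1]$ that come within $\eta$ of their maximum at two points at distance at least $\delta$. Then $\limsup_n\PP(I_n\in\mathcal C_\eta)\le\PP(\Lambda\in\mathcal C_\eta)$, which tends to $0$ with $\eta$ by Fact~\ref{fact:known}(c). Together with Proposition~\ref{prop:area}, this yields
\[
\lim_{h\to\infty}\limsup_{n\to\infty}\PP(|\hat X-X_n|\ge\delta)=0 .
\]
If the output at $v$ differs from $b^*(v)$, then $|\hat X-X_n|\ge\delta$, or $|U_v^h-r_n|\ge\delta$, or $|r_n-X_n|\le2\delta$. The second event is controlled by \eqref{eq:U}. The third has probability at most $4\delta+1/n$, since $R(v)$ is uniform given $X_n$. Choosing $\delta$ small and then $h$ large, and using $b(v)=b^*(v)$ w.h.p., proves the first claim.

The output does not depend on the priorities. So for large $n$, the winners for two draws of the priorities differ with probability at most $2\varepsilon$. As $\varepsilon$ is arbitrary, the second claim follows.\qed

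\subsection{Proof of Theorem~\ref{th:other}}

For $d=1$, follow the play until a node repeats. This takes $O(\sqrt n)$ steps on average, by the birthday bound.

Let $d\ge3$. Enumerate the nodes by decreasing $p$, so that $b^*=b$. By Proposition~\ref{prop:rank}, the $\rho(u)$ are i.i.d.\ with $\PP(\rho(u)\le k)=\varphi(k/n)$, where $\varphi(x)=(1-(1-x)^d+x^d)/2$. Exactly $N$ nodes have $\rho(u)\le N$. So the DKW inequality gives $\varphi(X_n)-X_n\to0$ in probability. The function $\varphi$ is strictly concave on $[0,1/2]$ and strictly convex on $[1/2,1]$. Its only fixed points are thus $0$, $1/2$ and $1$.

We exclude $0$ and $1$ using the self-winning cycles of~\cite{CT}. Let $k^*$ be the maximum of $m=\lceil\sqrt n\rceil$ further independent copies of $K$, and let $\pi=\PP(K\ge k^*\mid k^*)$. Assumption~\ref{ass:prio} gives $\EE\pi\le1/(m+1)+o(1)$. A union bound gives $\PP(\pi\le n^{-3/4})\le mn^{-3/4}\to0$.

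Fix a player. Let $A$ be the set of her nodes, except those that have $K\ge k^*$ and the parity of her opponent. Let $A'$ be the set of nodes of $A$ with $K\ge k^*$. Then $|A|/n\to1/2$ and $|A'|\to\infty$ in probability. The graph induced on $A$ has i.i.d.\ Binomial$(d,|A|/n)$ out-degrees and independent uniform destinations. By \cite[Theorem 2]{Penrose}, such a graph, with bounded out-degrees converging to a law of mean greater than $1$, has w.h.p.\ a strongly connected component of linear size. Here the mean is $d/2>1$. By symmetry among the nodes of $A$, the component meets $A'$ w.h.p. Its largest priority then has the player's parity, and she wins from all its nodes by touring it forever. This holds for both players, so $X_n\to1/2$ in probability.

Given $\calF_h$, and when $\calT_h(v)$ is a tree, the successors of the nodes at depth $h$ have i.i.d.\ uniform ranks. Since $X_n\to1/2$, w.h.p.\ player $+1$ wins from exactly those of rank at most $n/2$. Backward induction gives $\PP(b(v)=1\mid\calF_h)-f_v^{h+1}(1/2)\to0$ in $L^1$. So the limiting error of ${\tt LOCAL}_h$ is at most $2q_{h+1}$, where now $q_j=\EE f^j(1-f^j)$ at $x=1/2$ on the $d$-ary tree. By symmetry $\EE f^j=1/2$, and therefore
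\[
q_{j+1}=2^{-d}-\big(\tfrac12-q_j\big)^d\le d\,2^{1-d}q_j\le\tfrac34q_j .
\]
This gives the stated bound.\qed

\subsection{Proof of Proposition~\ref{prop:few}}

Enumerate the nodes by decreasing $p$. The first claim of Proposition~\ref{prop:map} does not use Assumption~\ref{ass:prio}. Together with Fact~\ref{fact:known}(a), it shows that the cycle of $\sigma$ reached from $v$ has length of order $\sqrt n$ and is independent of $p$. Since $c=o(\sqrt n)$, this cycle contains the priority $2c$ w.h.p., and then $b(v)=-1$.\qed

\end{document}
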